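\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\title{Fibonacci Exponents for Multi-Time-Scale Gradient Descent-Ascent and the Complexity of Nested Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular perturbation theory solves a nested problem by running each level much faster than the level outside it. For min-max problems with two levels, the price of this separation is now well understood. We determine it for any number $k$ of alternating levels, and we also determine the complexity of the problem itself. Both are governed by the Fibonacci numbers $F_j$.

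Suppose that every level satisfies the Polyak--\L ojasiewicz (P\L) condition, with condition number $\kappa$. A step-size ratio of order $\kappa^{F_{j+2}}$ between levels $j$ and $j+1$ is necessary and sufficient for gradient descent-ascent to converge on all such problems. Its complexity is then of order $\kappa^{F_{k+3}-2}\log(1/\epsilon)$. The optimal complexity among deterministic first-order methods is of order $\kappa^{F_{k+2}-1}\log(1/\epsilon)$ for $\epsilon\le1/\kappa$, and a single-loop method attains it. If every level is strongly convex or strongly concave, the optimal exponent is exactly halved, and the lower bound holds for quadratics. The number of gradients needed is therefore doubly exponential in the number of levels.
\end{abstract}

\section{Introduction}
We study the nested min-max problem
\begin{align}
\min_{x_k}\ \max_{x_{k-1}}\ \min_{x_{k-2}}\ \cdots\ f(x_1,\dots,x_k),\label{prob}
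\end{align}
where each block $x_j$ ranges over a Euclidean space. Two players make $k$ alternating moves, $x_k$ first and $x_1$ last. The case $k=2$ is the usual min-max problem. Three or more levels arise when a decision maker can respond to the adversary, as in multistage robust optimization \cite{DI} and zero-sum dynamic games \cite{BB}. We assume that each move is a well-behaved optimization problem when all later moves are optimal. In a linear-quadratic game, this is the usual definiteness condition along the Riccati recursion.

The simplest method for \eqref{prob} is gradient descent-ascent (GDA) with one step size per level. For $k=2$, Doan \cite{Doan} analyzed its continuous-time version by singular perturbation theory. He coupled a Lyapunov function for the fast variable with one for the slow variable, and proved exponential convergence under two-sided P\L\ conditions with a step-size ratio of order $\kappa^2$. He proposed discrete-time and accelerated methods as the next steps.

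This reasoning extends to any number of time scales, but it does not tell us how much separation is really needed. Eliminating one level can turn a smoothness constant $L$ into about $L^2/\mu$ \cite{Nouiehed}. Repeating this estimate suggests the ratios $\kappa^2,\kappa^4,\kappa^8,\dots$ and a total cost of $\kappa^{2^k-1}$. We ask which separations are necessary, and how much of their cost must be paid by every first-order method.

\medskip\noindent\textbf{Main Contributions.} We answer both questions for every $k$. Let $F_1=F_2=1$, $F_{j+2}=F_{j+1}+F_j$, and
\[
d_k=F_1+\dots+F_k=F_{k+2}-1 .
\]
The ratios that GDA needs are $\kappa^2,\kappa^3,\kappa^5,\kappa^8,\dots$. If any one of them is too small, GDA can fail to converge, however the others are chosen (Theorem \ref{thm:gda}). Next, let $N_{\rm PL}$ and $N_{\rm SC}$ be the numbers of gradient evaluations that the best deterministic method needs to reduce the optimality gap by a factor $\epsilon$, under the nested P\L\ and nested strong convexity conditions of Section \ref{sec:setup}. Theorems \ref{thm:pl}--\ref{thm:lower} give an absolute constant $C$ such that, for all $k\ge1$, $\kappa\ge C$ and $\epsilon\le1/C$,
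\begin{align}
\begin{aligned}
(\kappa/C)^{d_k}\log\tfrac1\epsilon\ &\le\ N_{\rm PL}\ \le\ (C\kappa)^{d_k}\log\tfrac\kappa\epsilon,\\
(\kappa/C)^{d_k/2}\log\tfrac1\epsilon\ &\le\ N_{\rm SC}\ \le\ (C\kappa)^{d_k/2}(\log\kappa)^k\log\tfrac\kappa\epsilon .
\end{aligned}\label{main}
\end{align}
Table \ref{tab} lists the exponents. To our knowledge, these are the first matching bounds in $\kappa$ for \eqref{prob} with $k\ge3$.

\subsection{Related Works}
\paragraph{Two-Level Algorithms.} Under two-sided P\L\ conditions, alternating GDA has complexity $O(\kappa^3\log(1/\epsilon))$ \cite{YKH}, and a proximal scheme reduces the exponent to $2$ \cite{CYL}. Mourrat \cite{Mourrat} showed that the flow can cycle without time-scale separation. Ha \cite{Ha} proved that a ratio of order $\kappa^2$ is necessary for nonconvex-P\L\ problems. Our single-loop method is a multi-level version of smoothed GDA \cite{ZXSL,YOLH,Zheng}. We analyze it through the saddle envelope, following the view of damped proximal steps in \cite{Grimmer}.

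\paragraph{Lower Bounds.} For $k=1$, the exponents in \eqref{main} are known \cite{YFL,Nesterov}. For $k=2$, the lower bound on $N_{\rm SC}$ has the same exponent as that of \cite{ZHZ}. The idea of inserting a dual chain into each link of a primal chain comes from \cite{LTZJ,ZYGKH}. The closest work is that of Pan and Li \cite{PanLi}, who proved an $\Omega(\kappa\epsilon^{-2})$ bound for two-level nonconvex-P\L\ problems. We borrow their monotone gates and perspective scaling. Two new steps are needed here: a chain that can be nested to any depth with uniform constants, and a reduction that lets the chains at level $j$ have length of order $\kappa^{F_j}$.

\paragraph{Multi-Level Settings.} Zeng and Doan \cite{ZD} study multi-time-scale stochastic approximation under nested strong monotonicity, an analogue of our Assumption \ref{as:sc}. Their focus is the rate in the number of samples. Gradient methods for multilevel problems with a different objective at each level appear in \cite{STT,WM}. For such problems, Guan and So \cite{GS} ask how large the smoothness and weak convexity constants of the reduced objective are. Section \ref{sec:curv} answers the zero-sum version of that question.

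\medskip\noindent\textbf{Notation.} We write $\nabla_j$ for the gradient in block $j$, $x_{>j}=(x_{j+1},\dots,x_k)$, and $t_\pm=\max\{\pm t,0\}$. The letter $C$ denotes absolute constants, which never depend on $k$ and may change from line to line. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. A differentiable $\phi$ belongs to $\Ccal[-a,b]$ if
\[
-\tfrac a2\|h\|^2\le\phi(z+h)-\phi(z)-\langle\nabla\phi(z),h\rangle\le\tfrac b2\|h\|^2\quad\text{for all }z,h .
\]
Such a function is $\max\{a,b\}$-smooth. We often use the standard inequality
\begin{align}
\|\nabla\phi\|^2\le2\ell\phi\quad\text{for nonnegative $\ell$-smooth }\phi.\label{self}
\end{align}
Factors such as $C^k$, $k!$ and $\prod_{j\le k}F_j$ are at most $C^{d_k}$, and we absorb them without comment.

\section{Multi-Time-Scale Gradient Descent-Ascent Dynamics}\label{sec:setup}
Let $s_j=(-1)^{k-j}$, so that level $j$ minimizes $s_jf$. Given step sizes $\alpha_j>0$, the GDA flow and the GDA iteration are
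\begin{align}
\dot x_j=-s_j\alpha_j\nabla_jf(x)\qquad\text{and}\qquad x_j^{t+1}=x_j^t-s_j\alpha_j\nabla_jf(x^t),\qquad 1\le j\le k.\label{gda}
\end{align}
The \emph{value functions} and \emph{gaps} of $f$ are
\begin{align}
f_0=f,\qquad f_j(x_{>j})=s_j\min_{x_j}s_jf_{j-1}(x_j,x_{>j}),\qquad V_j=s_j(f_{j-1}-f_j)\ge0.\label{values}
\end{align}
We measure the error by $V=V_1+\dots+V_k$, which vanishes exactly when every move is optimal given the earlier ones. For $k=2$ this is, up to constant weights, the Lyapunov function used in \cite{Doan} for two-sided P\L\ functions.

\medskip\noindent\textbf{Technical Approach.} We track the upper and lower curvature of the value functions separately. A minimization leaves the upper curvature unchanged, and replaces the lower curvature by roughly the product of the two. A maximization does the reverse. Alternation therefore produces the Fibonacci recursion in the exponents. GDA pays for the larger of the two curvatures at each level, while a proximal step lets us pay only for the smaller one. Both kinds of lower bound rest on a converse: every function with the permitted curvatures is a value function.

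\begin{assump}\label{as:smooth}
The function $f$ is $L$-smooth.
\end{assump}
\begin{assump}[Nested P\L]\label{as:pl}
For each $j$, the minimum in \eqref{values} is attained and $\|\nabla_jV_j\|^2\ge2\mu V_j$ everywhere.
\end{assump}
\begin{assump}[Nested strong convexity]\label{as:sc}
For each $j$, the function $s_jf_{j-1}$ is $\mu$-strongly convex in $x_j$.
\end{assump}
Differentiability of the value functions follows inductively from Lemma \ref{lem:curv}. Dividing $f$ by $\mu$, we take $\mu=1$ and $L=\kappa\ge2$. Let $\Pcal_k(\kappa)$ be the class of functions, in all dimensions, that satisfy Assumptions \ref{as:smooth} and \ref{as:pl}. Let $\Scal_k(\kappa)\subset\Pcal_k(\kappa)$ be the class defined by Assumptions \ref{as:smooth} and \ref{as:sc}. For $k=2$, the two-sided P\L\ condition implies Assumption \ref{as:pl} \cite{YKH}. Our lower bounds concern the nested classes.

\begin{table}[h]
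\centering
\caption{Sharp exponents of $\kappa$. Logarithmic factors are omitted.}\label{tab}\medskip
\begin{tabular}{l|ccccc|c}
\toprule
Number of levels&1&2&3&4&5&$k$\\
\midrule
Ratio $\alpha_{k-1}/\alpha_k$ for GDA, P\L&--&2&3&5&8&$F_{k+1}$\\
Complexity of GDA, P\L&1&3&6&11&19&$F_{k+3}-2$\\
Optimal complexity, P\L&1&2&4&7&12&$F_{k+2}-1$\\
Optimal complexity, strongly convex&$1/2$&1&2&$7/2$&6&$(F_{k+2}-1)/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
We first describe the value functions, then treat GDA, and finally prove the upper and lower bounds in \eqref{main}. All lemmas are proved in Section \ref{sec:proofs}.

\subsection{Curvature of the Value Functions}\label{sec:curv}
For $j\ge-1$ let $\Lambda_j=(11\kappa)^{F_{j+2}}/11$. Thus $\Lambda_{-1}=\Lambda_0=\kappa$ and $\Lambda_j=11\Lambda_{j-1}\Lambda_{j-2}$.

\begin{lem}\label{lem:curv}
If $f\in\Pcal_k(\kappa)$, then $s_{j+1}f_j\in\Ccal[-\Lambda_{j-1},\Lambda_j]$ for $0\le j\le k$.
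\end{lem}

Apart from the constant $11$, there is no other restriction on $f_j$.

\begin{lem}\label{lem:real}
Let $K\ge2$, $K_i=K^{F_{i+2}}$ and $j\ge0$, and suppose that $s_{j+1}\phi\in\Ccal[-K_{j-1},K_j]$. There is a function $q(y_1,\dots,y_j,w)$ whose value functions $q_i$, taken with signs $s_1,\dots,s_j$, satisfy $q_j=\phi(w)$ and $s_{i+1}q_i\in\Ccal[-K_{i-1},K_i]$. In particular, $q$ is $K$-smooth. Each $s_iq_{i-1}$ is $1$-strongly convex in $y_i$. If $\phi$ is a quadratic form, so is $q$.
\end{lem}

\subsection{The Sharp Time-Scale Separation}
All our upper bounds pass through the following normal form.

\begin{definition}
A function $g(u_1,\dots,u_k)$ is \emph{balanced} with constants $\nu_j\in(0,1]$ if its value functions $g_0,\dots,g_k$ exist and are $1$-smooth, and its gaps $U_j$ satisfy $\|\nabla_jU_j\|^2\ge2\nu_jU_j$. We write $W=\sum_jU_j$.
\end{definition}

\begin{lem}\label{lem:lyap}
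Let $g$ be balanced, and let positive step sizes satisfy
\begin{align}
\eta_1\le\frac1{20},\qquad\eta_{j+1}\le\frac{\nu_j\eta_j}{160j}.\label{eta}
\end{align}
For any error vector $e$, the point $u_j^+=u_j-s_j\eta_j(\nabla_jg(u)+e_j)$ satisfies
\begin{align}
W(u^+)\le\Big(1-\frac{\eta_k\nu_k}4\Big)W(u)+\eta_1\|e\|^2-8\|u^+-u\|^2.\label{descent}
\end{align}
Moreover,
\begin{align}
\frac1{4k}\|\nabla g\|^2\le W\le\Big(\prod_{j=1}^k\frac{5j}{\nu_j}\Big)\|\nabla g\|^2.\label{compare}
\end{align}
Both statements also hold with all signs reversed.
\end{lem}

For necessity we need a two-level cycle that survives the errors caused by the inner levels. The mechanism is a radial twist of the maximizing variable.

\begin{lem}\label{lem:cycle}
There are absolute constants $C_0,C_1\ge1$ and $\mu_0,\varepsilon_0\in(0,\frac12]$, a nonempty compact set $\Ncal\subset\R^2\times\R^2$, and smooth functions $\psi_\delta(y,\xi)$ for $0<\delta\le\varepsilon_0$, with the following properties.
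\begin{enumerate}
\item[(a)] $-2C_0\diag(\delta^{-1}I,\delta I)\preceq\nabla^2\psi_\delta\preceq C_0\diag(\delta^{-1}I,0)$.
\item[(b)] $\max_y\psi_\delta=c_\delta\|\xi\|^2$ with $c_\delta\ge\frac14$, and $\|\nabla_y\psi_\delta\|^2\ge2\mu_0(\max_y\psi_\delta-\psi_\delta)$.
\item[(c)] On $\Ncal$ we have $\|\xi\|\ge\frac12$ and $\|\nabla\psi_\delta\|\le C_1$. If $0\le\alpha\le\varepsilon_0$ and $\|e\|\le\varepsilon_0$, the step $(y,\xi)\mapsto(y,\xi)+\alpha[(\nabla_y\psi_\delta,-\nabla_\xi\psi_\delta)+e]$ maps $\Ncal$ into itself.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:gda}
Let $r_j=\alpha_j/\alpha_{j+1}$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] Suppose that $r_j\ge(44\kappa)^{F_{j+2}}$ for all $j<k$, and let $f\in\Pcal_k(\kappa)$. The flow satisfies $V(x(t))\le e^{-\alpha_kt/4}V(x(0))$. If $\alpha_1\le1/(20\kappa)$, the iteration satisfies $V(x^t)\le(1-\alpha_k/4)^tV(x^0)$.
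\item[(b)] Suppose that $\kappa\ge C$ and $r_j\le(\kappa/C)^{F_{j+2}}$ for some $j<k$. Then there are $f\in\Pcal_k(\kappa)$ and an initial point for which $V$ does not tend to zero along the flow. The same is true for the iteration.
\item[(c)] Let $\kappa\ge C$ and $\epsilon\le\frac12$. Among constant step sizes for which the iteration converges on all of $\Pcal_k(\kappa)$, the best worst-case number of iterations to reach $V(x^t)\le\epsilon V(x^0)$ lies between $(\kappa/C)^{F_{k+3}-2}\log\frac1\epsilon$ and $(C\kappa)^{F_{k+3}-2}\log\frac1\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $u_j=\sqrt{\Lambda_{j-1}}\,x_j$. Since $f_j$ is $\Lambda_j$-smooth and depends only on $x_{>j}$, the function $f$ is balanced in these coordinates, with $\nu_j=1/\Lambda_{j-1}$. The step sizes become $\eta_j=\alpha_j\Lambda_{j-1}$, and \eqref{eta} becomes
\begin{align}
\alpha_1\le1/(20\Lambda_0),\qquad r_j\ge160j\Lambda_j.\label{suff}
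\end{align}
This holds because $4^{F_{j+2}}\ge4^{j+1}\ge160j/11$. Now \eqref{descent} gives the claim for the iteration. For the flow, multiply all step sizes by a common factor tending to zero and use the convergence of Euler's method.

(b) We first remove two easy cases. In both, each block $i$ not mentioned is scalar and contributes $s_ix_i^2/2$ to $f$. If some $r_j\le1$, take $s_{j+1}(-x_{j+1}^2+2x_jx_{j+1}-x_j^2/2)$. This gives a function in $\Scal_k(4)$. The matrix of the flow on these two blocks has trace $2\alpha_{j+1}-\alpha_j>0$, so both the flow and the iteration are unstable. If $\alpha_1\ge2/\kappa$, the iteration fails on $s_1\kappa x_1^2/2$. So we assume that all $r_i>1$ and, for now, that $\alpha_1<2/\kappa$.

\emph{Choosing the level.} Let $M=\max\{160,4C_0^2,32(C_1+1)/\varepsilon_0\}$, and define
\[
\kappa_1=\mu_0\kappa/40,\qquad\kappa_{i+1}=\kappa_i(M^2i)^{-1/F_{i+2}}.
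\]
The series $\sum_i\log(M^2i)/F_{i+2}$ converges, so all $\kappa_i\ge\kappa/C_2$ for an absolute constant $C_2$. If $C\ge C_2$, the hypothesis gives an index with $r_j\le\kappa_{j+1}^{F_{j+2}}\le\kappa_j^{F_{j+2}}/M$. Let $j$ be the first index with $r_j\le\kappa_j^{F_{j+2}}/M$, and put $K=\kappa_j$ and $K_i=K^{F_{i+2}}$. Then
\begin{align}
r_j\le K_j/M,\qquad r_i>\kappa_i^{F_{i+2}}/M=Mi\,\kappa_{i+1}^{F_{i+2}}\ge MiK_i\quad(i<j).\label{level}
\end{align}
By increasing $C$, we can make $K$ exceed any absolute constant.

\emph{The function.} Let $\delta=2C_0/K_{j-2}\le\varepsilon_0$, and write $y=x_j$ and $\xi=\sqrt{r_j}\,x_{j+1}$. By \eqref{level}, $2C_0\delta r_j\le K_{j-1}$. Lemma \ref{lem:cycle}(a) then shows that $\psi_\delta(y,\xi)$, as a function of $(x_j,x_{j+1})$, lies in $\Ccal[-K_{j-1},K_{j-2}]$. Apply Lemma \ref{lem:real} with $j-1$ levels to $s_{j+1}\psi_\delta$, and add $\sum_{i>j+1}s_ix_i^2/2$. The resulting $f$ is $K$-smooth and satisfies Assumption \ref{as:pl} with constant $\mu_0$. Hence $f/\mu_0\in\Pcal_k(\kappa)$.

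GDA on $f/\mu_0$ is GDA on $f$ with step sizes $\bar\alpha_i=\alpha_i/\mu_0$. These have the same ratios, and $\bar\alpha_i\le\bar\alpha_1\le1/(20K)\le\varepsilon_0$.

\emph{An invariant set.} Let $S=\sum_{i<j}V_i$ and $\Xi=(jK_{j-1}S)^{1/2}$. Each $V_i$ in this sum is $2K_{j-1}$-smooth, so \eqref{self} gives $\sum_{i<j}\|\nabla V_i\|\le2\Xi$. It follows that $\|\nabla(f-f_{j-1})\|\le2\Xi$ and that $\Xi$ is $jK_{j-1}$-Lipschitz.

Suppose that $(y,\xi)\in\Ncal$ and $\Xi\le\varepsilon_0/2$. Since $r_j>1$, the update of $(y,\xi)$ has the form in Lemma \ref{lem:cycle}(c), with $\alpha=\bar\alpha_j$ and $\|e\|\le2\Xi$. Thus $(y,\xi)$ stays in $\Ncal$, and $(x_j,x_{j+1})$ moves by at most $(C_1+1)\bar\alpha_j$.

If $j=1$ then $\Xi=0$. Otherwise, first apply the updates of the inner blocks with the other blocks frozen. By \eqref{level}, condition \eqref{suff} holds for these blocks with $K_i$ in place of $\Lambda_i$. So $S$ is multiplied by at most $1-\bar\alpha_{j-1}/4$. After the other blocks move,
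\[
\Xi^+\le(1-\bar\alpha_{j-1}/8)\,\Xi+(C_1+1)jK_{j-1}\bar\alpha_j\le\varepsilon_0/2,
\]
where we used $r_{j-1}\ge M(j-1)K_{j-1}$.

The closed set $\{(y,\xi)\in\Ncal,\ \Xi\le\varepsilon_0/2\}$ is therefore invariant. It is nonempty, because optimal inner moves give $S=0$. On this set $V\ge V_{j+1}=c_\delta\|\xi\|^2\ge1/16$. The function and the set depend only on the ratios $r_i$. Scaling all step sizes to zero therefore proves the claim for the flow, with no condition on $\alpha_1$.

(c) We have $\sum_{j<k}F_{j+2}=F_{k+3}-3$, so (a) gives the upper bound. By (b) and its proof, convergence on the whole class forces $\alpha_k\le(2/\kappa)(C/\kappa)^{F_{k+3}-3}$. Take $f=\sum_is_ix_i^2/2$ and start with only $x_k$ nonzero. Then $V(x^t)=(1-\alpha_k)^{2t}V(x^0)\ge e^{-4\alpha_kt}V(x^0)$, which gives the lower bound.
\end{proof}

\subsection{Optimal Rates under Nested P\L\ Conditions}
We now scale block $j$ by the smaller curvature $\Lambda_{j-2}$. Let $\gamma_j=1/(2\Lambda_{j-2})$ and $z_j=x_j/\sqrt{\gamma_j}$. Write $\tilde f,\tilde f_j,\tilde V_j$ for $f,f_j,V_j$ in these coordinates, and let $J=\diag(s_1I,\dots,s_kI)$. Since $\tilde f$ is $\frac12$-smooth, the equation $z=w-J\nabla\tilde f(z)$ has a unique solution $z(w)$. The saddle envelope of $\tilde f$ is
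\[
g(w)=\tilde f(z(w))+\tfrac12\sum_js_j\|z_j(w)-w_j\|^2 .
\]

\begin{lem}\label{lem:env}
Let $f\in\Pcal_k(\kappa)$. The map $z(\cdot)$ is $2$-Lipschitz, $\nabla g(w)=\nabla\tilde f(z(w))$, and $g$ is balanced with $\nu_j=1/(8\Lambda_{j-2})$. If $f\in\Scal_k(\kappa)$, each gap $U_j$ of $g$ is $\nu_j$-strongly convex in $w_j$.
\end{lem}

Choose $\eta_j$ with equality in \eqref{eta} for these $\nu_j$. Starting from $w^0=z^0+J\nabla\tilde f(z^0)$, iterate
\begin{align}
z_j^{t+1}=w_j^t-s_j\nabla_j\tilde f(z^t),\qquad w_j^{t+1}=w_j^t-s_j\eta_j\nabla_j\tilde f(z^t).\label{smoothed}
\end{align}
Each step uses one gradient of $f$, at the point $x^t$ with blocks $\sqrt{\gamma_j}\,z_j^t$.

\begin{thm}\label{thm:pl}
For $f\in\Pcal_k(\kappa)$ and $\epsilon\in(0,1)$, the method \eqref{smoothed} satisfies $V(x^t)\le\epsilon V(x^0)$ for all $t\ge(C\kappa)^{d_k}\log(\kappa/\epsilon)$.
\end{thm}

\begin{proof}
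Let $U_0=\|z-z(w)\|^2$ and $E=U_0+W(w)$. The update of $w$ is the step in Lemma \ref{lem:lyap} with error $e=\nabla\tilde f(z)-\nabla\tilde f(z(w))$, and $\|e\|^2\le U_0/4$. Since $z^+-z(w)=-Je$,
\[
U_0^+\le2\|e\|^2+2\|z(w^+)-z(w)\|^2\le\tfrac12U_0+8\|w^+-w\|^2 .
\]
Adding \eqref{descent} gives $E^+\le(1-\eta_k\nu_k/4)E$. Here
\[
\frac1{\eta_k\nu_k}\le160^kk!\prod_{j=1}^k8\Lambda_{j-2}\le(C\kappa)^{d_k}.
\]
It remains to compare $E$ with $V$. Let $\lesssim$ hide factors of at most $(C\kappa)^{Cd_k}$. Apply \eqref{compare} to $g$, and to $f$ in the coordinates of Theorem \ref{thm:gda}(a). Since $z(w^0)=z^0$, we get
\begin{align}
V(x)\lesssim\|\nabla\tilde f(z)\|^2\le2\|\nabla g(w)\|^2+U_0\lesssim E,\qquad E^0\lesssim\|\nabla\tilde f(z^0)\|^2\lesssim V(x^0).\label{convert}
\end{align}
It therefore suffices to halve $E$ at most $Cd_k\log(\kappa/\epsilon)$ times, and the theorem follows.
\end{proof}

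\subsection{Optimal Rates under Nested Strong Convexity}
We use the following result of Schmidt, Le Roux and Bach \cite[Proposition 2]{SLB}. Let $\phi$ be convex and $1$-smooth, with a minimizer within distance $R$ of $a_0=b_0$. For arbitrary errors $e_i$, the iteration $a_i=b_{i-1}-\nabla\phi(b_{i-1})-e_i$, $b_i=a_i+\frac{i-1}{i+2}(a_i-a_{i-1})$ satisfies
\begin{align}
\phi(a_i)-\min\phi\le\frac2{(i+1)^2}\Big(R+2\sum_{l\le i}l\|e_l\|\Big)^2,\qquad i\ge1.\label{agd}
\end{align}

\begin{thm}\label{thm:sc}
There is a deterministic method that, for $f\in\Scal_k(\kappa)$ and $\epsilon\in(0,1)$, finds $x$ with $V(x)\le\epsilon V(x^0)$ using at most $(C\kappa)^{d_k/2}(\log\kappa)^k\log(\kappa/\epsilon)$ gradients.
\end{thm}

\begin{proof}
Keep the state $(z,w)$ and its initialization from Theorem \ref{thm:pl}, and let $E_j=U_0+\dots+U_j$. We construct procedures $\mathsf H_j$ that change only $z,w_1,\dots,w_j$ and reduce $E_j$ by at least half. The procedure $\mathsf H_0$ is the step $z\leftarrow w-J\nabla\tilde f(z)$.

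Let $j\ge1$. By \eqref{self}, $\|\nabla U_i\|\le2\sqrt{U_i}$ for $i\ge1$. Also, $\sqrt{U_0}$ is $2$-Lipschitz in $w$. Hence $\sqrt{E_{j-1}}$ is $2\sqrt j$-Lipschitz in $w$. The identity $g=g_k+\sum_{i\ge1}s_iU_i$ gives
\begin{align}
\|s_j\nabla_j\tilde f(z)-\nabla_jU_j(w)\|\le2\sqrt{jE_{j-1}}.\label{graderr}
\end{align}
As a function of $w_j$, the gap $U_j$ is $1$-smooth and $\nu_j$-strongly convex. The procedure $\mathsf H_j$ runs $n=\lceil8/\sqrt{\nu_j}\rceil$ steps of the accelerated iteration on this function. To obtain a gradient at $b_i$, it sets $w_j=b_i$, calls $\mathsf H_{j-1}$ a total of $m$ times, and uses $s_j\nabla_j\tilde f(z)$. At the end it sets $w_j=a_n$ and makes $m$ more calls.

Let $\bar E$ be the initial value of $E_j$, so that we may take $R^2=2\bar E/\nu_j$. As long as all errors are at most $R/(2n^2)$, \eqref{agd} gives $U_j(a_i)\le8R^2/(i+1)^2$. The points $a_i$ then lie within $2R/\sqrt{\nu_j}$ of the minimizer, and the points $b_i$ within $6R/\sqrt{\nu_j}$. So each change of $w_j$ has length at most $12R/\sqrt{\nu_j}$. If $E_{j-1}\le\bar E$ before such a change, then $E_{j-1}\le35^2j\bar E/\nu_j^2$ after it.

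Choose $m\le C\log(2j/\nu_j)$ large enough to reduce this to $\bar E/(16jn^4)$. By \eqref{graderr}, the next error is again at most $R/(2n^2)$. By induction these bounds hold throughout. At the end, $U_j\le\bar E/4$ and $E_{j-1}\le\bar E/4$, as required.

The cost of $\mathsf H_k$ is at most $\prod_jC\nu_j^{-1/2}\log(2j/\nu_j)$. Since $\log(2j/\nu_j)\le CF_j\log\kappa$, this is at most $(C\kappa)^{d_k/2}(\log\kappa)^k$. By \eqref{convert}, it suffices to call $\mathsf H_k$ at most $Cd_k\log(\kappa/\epsilon)$ times.
\end{proof}

\subsection{Lower Bounds for First-Order Methods}
A deterministic first-order method knows the dimensions and the class. It queries $(f,\nabla f)$ at arbitrary points, chosen from the previous answers, and then returns a point $\hat x$. We first construct hard problems whose value functions are uniformly smooth. The case $p=1$ below is used for $\Pcal_k$, and the case $p=2$ for $\Scal_k$.

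\begin{lem}\label{lem:chain}
There is an absolute constant $H\ge1$ with the following property. Let $p\in\{1,2\}$, let $n_1,\dots,n_k\ge2$ be even, let $t\ge0$ be an integer, and put $\Pi=n_k\prod_{j<k}(n_j/2)$. There are functions $U_j(u_j,\dots,u_k)$ with $\min_{u_j}U_j=0$, and a labeling of the scalar coordinates by positive integers, such that the following hold with $h_j=\sum_{i>j}s_iU_i$.
\begin{enumerate}
\item[(a)] All $U_j$ and $h_j$ are $H$-smooth, and $U_j\le Hn_j^p\|\nabla_jU_j\|^2$. If $p=2$, each $U_j$ is quadratic and strictly convex in $u_j$.
\item[(b)] For $l\ge0$, if $u$ vanishes on all labels greater than $l$, then $\nabla h_0(u)$ vanishes on all labels greater than $l+1$.
\item[(c)] If $u_k$ vanishes on all labels greater than $t$, then $U_k(u_k)\ge H^{-1}16^{-t/\Pi}\sum_jU_j(0)>0$.
\end{enumerate}
\end{lem}

Using $h_0$ directly would restrict each $n_j^p$ to order $\kappa$. The next proof permits order $\kappa^{F_j}$. It hands the argument $u_j$ to the opponent at level $j-1$, and ties it to the true move by a stiff penalty. Lemma \ref{lem:real} builds that penalty out of the levels further inside.

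\begin{thm}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $k\ge1$, $\kappa\ge C$ and $\epsilon\le1/C$. A deterministic first-order method that guarantees $V_k(\hat x_k)\le\epsilon V(0)$ on $\Pcal_k(\kappa)$ needs at least $(\kappa/C)^{d_k}\log(1/\epsilon)$ queries. On the quadratic functions in $\Scal_k(\kappa)$, it needs at least $(\kappa/C)^{d_k/2}\log(1/\epsilon)$ queries.
\end{thm}

\begin{proof}
Suppose that the method uses $t$ queries. Let $K=\kappa/12$, let $n_j$ be the largest even integer with $4H^2n_j^p\le K^{F_j}$, and put $\lambda_j^2=Hn_j^p$. Take the functions of Lemma \ref{lem:chain}. Let $O_j$ be matrices with orthonormal columns and $t+1$ more rows than columns, to be chosen later. Replace $U_j$ by
\[
U_j(O_j^\top v_j,\dots,O_k^\top v_k)+\tfrac12\|(I-O_jO_j^\top)v_j\|^2,
\]
and redefine $h_j$ accordingly. This preserves property (a), the zero minima, and the values at the origin.

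\emph{The function.} For $2\le j\le k$ let $Q_j(v_j,a_j)=s_{j-1}H\|v_j-\lambda_ja_j\|^2$. Since $2H(1+\lambda_j^2)\le K^{F_j}$, Lemma \ref{lem:real} realizes $Q_j$ as the value of a $K$-smooth quadratic form $q^{(j)}$, with its own auxiliary variables at levels $1,\dots,j-2$. Set $v_1=\lambda_1a_1$ and
\[
f=h_0(v_1,\dots,v_k)+\sum_{j=2}^kq^{(j)}.
\]
For $j<k$, the block $x_j$ consists of $a_j$, $v_{j+1}$, and all auxiliary variables of level $j$. The last block is $x_k=a_k$. The first term of $f$ is $H\lambda_1^2$-smooth, and the forms $q^{(j)}$ use disjoint variables. So $f$ is $2K$-smooth.

\emph{Its value functions.} Let $\hat U_1=U_1(\lambda_1a_1,v_{>1})$, and for $j\ge2$ let
\[
\hat U_j(a_j,v_{>j})=\max_{v_j}\big\{U_j(v_j,v_{>j})-H\|v_j-\lambda_ja_j\|^2\big\}.
\]
The maximand is $H$-strongly concave. Denote its maximizer by $\hat v_j$, and put $\hat v_1=\lambda_1a_1$. We have $\hat U_j\ge U_j(\lambda_ja_j,v_{>j})\ge0$. If $\lambda_ja_j$ minimizes $U_j$, then $\hat v_j=\lambda_ja_j$ and $\hat U_j=0$. We claim that
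\begin{align}
f_{j-1}=s_j\hat U_j+h_j+Q_{j+1}+\sum_{i\ge j+2}q^{(i)}_{j-1},\qquad Q_{k+1}=0.\label{hardvalue}
\end{align}
For $j=1$ this is the definition of $f$. For the inductive step with $j<k$, optimizing over $a_j$ removes $\hat U_j$. The function
\[
\Gamma_j=s_j(h_j+Q_{j+1})=s_jh_{j+1}-U_{j+1}+H\|v_{j+1}-\lambda_{j+1}a_{j+1}\|^2
\]
is $H$-strongly convex in $v_{j+1}$, with minimum $s_jh_{j+1}-\hat U_{j+1}$. The auxiliary variables are optimized separately, and $q_j^{(j+2)}=Q_{j+2}$. This proves \eqref{hardvalue}. With $\Gamma_k=0$, it also shows that
\[
V_j=\hat U_j+\big(\Gamma_j-\min_{v_{j+1}}\Gamma_j\big)+(\text{gaps of the auxiliary variables}).
\]

\emph{Membership in the class.} Let $\bar U=U_j(\hat v_j,v_{>j})$. Differentiating the maximum, and using property (a) and \eqref{self}, gives
\[
\hat U_j\le\bar U\le\lambda_j^2\|\nabla_jU_j(\hat v_j,v_{>j})\|^2=\|\nabla_{a_j}V_j\|^2,\qquad\|\nabla_{v_{j+1}}\hat U_j\|^2\le2H\bar U.
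\]
Consequently,
\[
\Gamma_j-\min_{v_{j+1}}\Gamma_j\le\frac1{2H}\|\nabla_{v_{j+1}}V_j-\nabla_{v_{j+1}}\hat U_j\|^2\le\|\nabla_{v_{j+1}}V_j\|^2+2\bar U .
\]
The auxiliary gaps are $1$-strongly convex in their own variables. Altogether $V_j\le3\|\nabla_jV_j\|^2$, so $6f\in\Pcal_k(\kappa)$. If $p=2$, then $V_j$ is quadratic and has a unique minimizer in $x_j$. For such a function, the P\L\ inequality implies strong convexity with the same constant. Hence $6f\in\Scal_k(\kappa)$.

At the origin the auxiliary gaps vanish. Smoothness and \eqref{self} give $\hat U_j(0)\le2U_j(0)$. The gap of $\Gamma_j$ at the origin is $\hat U_{j+1}(0)-U_{j+1}(0)$ for $j<k$. Thus $V(0)\le3\sum_jU_j(0)$.

\emph{Choosing the matrices.} We use a resisting oracle, as in \cite{CDHS}. Each column of $O_j$ carries the label of its coordinate. When query $l\le t$ arrives, choose the columns with label $l$ orthogonal to the earlier columns and to the vectors $v_j$ of queries $1,\dots,l$. All later columns will also be orthogonal to these vectors. By (b), the answer to query $l$ depends only on columns with label at most $l$. The forms $q^{(j)}$ do not depend on the matrices.

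After the output is known, choose the remaining columns orthogonal to the earlier columns, to all queried $v_j$ and, for $j=k$, to $\hat x_k$. The extra $t+1$ dimensions make this possible. By (c),
\[
V_k(\hat x_k)=\hat U_k(\hat x_k)\ge U_k(\lambda_k\hat x_k)\ge(3H)^{-1}16^{-t/\Pi}V(0).
\]
Here $V(0)\ge U_k(0)>0$. For $\epsilon\le(3H)^{-2}$, the guarantee therefore forces $t\ge\Pi\log(1/\epsilon)/(2\log16)$. Finally,
\[
\Pi\ge\prod_{j=1}^k\Big(\frac{K^{F_j}}{64H^2}\Big)^{1/p}\ge(\kappa/C)^{d_k/p}.\qedhere
\]
\end{proof}

\section{Proofs of Technical Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:curv}}
\begin{proof}
Let $1\le a\le b$, and let $\phi(y,w)\in\Ccal[-a,b]$ satisfy the P\L\ condition in $y$ with constant $1$. We show that $G(w)=\min_y\phi(y,w)$ lies in $\Ccal[-11ab,b]$. The lemma then follows by induction, with $\phi=s_jf_{j-1}$, $a=\Lambda_{j-2}$, $b=\Lambda_{j-1}$ and $s_{j+1}f_j=-G$.

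Fix $w_0$ and a minimizer $y_0$ of $\phi(\cdot,w_0)$. Translate this pair to the origin and subtract an affine function of $w$, so that $\phi$ and $\nabla\phi$ vanish there. Then
\[
G(w)\le\phi(0,w)\le\tfrac b2\|w\|^2,\qquad\phi(y,w)\ge-\tfrac a2(\|y\|^2+\|w\|^2).
\]
Let $\hat y$ minimize $\phi(y,w)+a\|y\|^2$. Comparison with $y=0$ gives $a\|\hat y\|^2\le2b\|w\|^2$. Since $\nabla_y\phi(\hat y,w)=-2a\hat y$, the P\L\ inequality yields
\[
G(w)\ge\phi(\hat y,w)-2a^2\|\hat y\|^2\ge-\big(b+\tfrac a2+4ab\big)\|w\|^2\ge-\tfrac{11}2ab\|w\|^2 .
\]
As $w_0$ was arbitrary, these bounds prove both differentiability and the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}
\begin{proof}
For $j=0$ take $q=\phi$. Otherwise let $a=K_{j-2}$, $b=K_{j-1}$ and $G=s_{j+1}\phi\in\Ccal[-b,ab]$. It suffices to find $P(y,w)\in\Ccal[-b,a]$ that is $1$-strongly concave in $y$ and has $\max_yP=G$. We then set $q_{j-1}=s_{j+1}P$ and repeat with one level fewer.

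We undo an inf-convolution by a sup-convolution, in the manner of \cite{LL}. Let $c_1^2=(a+1)/(a+b)$ and $c_2^2=(b-1)/(a+b)$, so that $c_1^2+c_2^2=1$. Define
\[
\psi(c_1w)=G(w)+\tfrac b2\|w\|^2,\qquad\chi(z)=\min_v\Big\{\psi(v)+\frac b{2c_2^2}\|z-v\|^2\Big\}.
\]
The function $\psi$ is convex and $b(a+b)$-smooth. The conjugate of $\chi$ is therefore strongly convex with modulus $1/(b(a+b))+c_2^2/b=1/(a+b)$. So $\chi$ is convex and $(a+b)$-smooth. Put
\[
P(y,w)=\chi(c_1w+c_2y)-\tfrac b2(\|w\|^2+\|y\|^2).
\]
Then $P\in\Ccal[-b,a]$, and its curvature in $y$ is at most $c_2^2(a+b)-b=-1$. Taking $v=c_1w$ in the definition of $\chi$ shows that $P(y,w)\le G(w)$. Equality holds at $y=c_2\nabla\psi(c_1w)/b$. Each operation above preserves quadratic forms.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lyap}}
\begin{proof}
Each $U_i$ is nonnegative, is $2$-smooth, and depends only on the blocks $j\ge i$. Let $S_j=\sum_{i<j}U_i$ and $\rho_j=2\sqrt{(j-1)S_j}$. By \eqref{self}, $\sum_{i<j}\|\nabla U_i\|\le\rho_j$. Since $g=g_k+\sum_is_iU_i$, both $\nabla_jW$ and $s_j\nabla_jg$ lie within $\rho_j$ of $\nabla_jU_j$. With $p_j=s_j(\nabla_jg+e_j)$, we obtain
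\[
\|\nabla_jW\|^2\ge\nu_jU_j-\rho_j^2,\qquad\|\nabla_jW-p_j\|^2\le8\rho_j^2+2\|e_j\|^2 .
\]
Smoothness of the $U_i$ gives
\[
W(u^+)\le W(u)-\sum_j\eta_j\langle\nabla_jW,p_j\rangle+\sum_jj\eta_j^2\|p_j\|^2 .
\]
Use the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, and note that \eqref{eta} implies $(j+8)\eta_j\le\frac12$. This gives
\[
W(u^+)\le W(u)-\tfrac12\sum_j\eta_j\big(\nu_jU_j-36(j-1)S_j\big)+\eta_1\|e\|^2-8\|u^+-u\|^2 .
\]
By \eqref{eta}, $\sum_{j>i}(j-1)\eta_j\le2i\eta_{i+1}\le\eta_i\nu_i/80$. The coefficient of $U_i$ in the sum is thus at least $\eta_i\nu_i/2\ge\eta_k\nu_k/2$. This proves \eqref{descent}.

The first inequality in \eqref{compare} follows from $\|\nabla g\|\le\rho_{k+1}$. For the second, $\|\nabla_jU_j\|\le\|\nabla g\|+\rho_j$ gives $\nu_jU_j\le\|\nabla g\|^2+4(j-1)S_j$. Hence $S_{j+1}+\|\nabla g\|^2\le(5j/\nu_j)(S_j+\|\nabla g\|^2)$, and we iterate from $S_1=0$. The argument did not use the values of the signs.
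\end{proof}

\subsection{Proof of Lemma \ref{lem:cycle}}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Fix a smooth $\tau$ supported in $[\frac12,2]$, with $\tau'(1)=1$ and $\tau''(1)=-2$. Fix a smooth, compactly supported $\beta:\R^2\to[0,1]$ that equals $1$ on the unit disc. The function
\[
R(y,z)=\langle z,e^{\mathrm i\beta(z)\tau(|y|)}y\rangle
\]
equals $\langle z,y\rangle$ outside a compact set, so its Hessian is bounded by some $C_0\ge1$. Define
\[
\psi_\delta(y,\xi)=\delta^{-1}R(y,\delta\xi)-\tfrac12|y|^2-\tfrac12C_0\delta|\xi|^2 .
\]
The Hessian of the first term lies between $\pm C_0\diag(\delta^{-1}I,\delta I)$, which gives (a).

For fixed $\xi$, the map $y\mapsto u=e^{\mathrm i\beta(\delta\xi)\tau(|y|)}y$ is a diffeomorphism. Its inverse is the opposite twist, which is Lipschitz with an absolute constant. Also,
\[
\psi_\delta=\tfrac12(1-C_0\delta)|\xi|^2-\tfrac12|u-\xi|^2 .
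\]
This gives (b) when $C_0\delta\le\frac12$.

For (c), consider first the flow $(\dot y,\dot\xi)=(\nabla_y\psi_0,-\nabla_\xi\psi_0)$ of $\psi_0=\langle\xi,e^{\mathrm i\tau(|y|)}y\rangle-\frac12|y|^2$. Write $y=\rho e^{\mathrm i\vartheta}$ and $\xi=(a+\mathrm ib)e^{\mathrm i(\vartheta+\tau(\rho))}$. Then $\dot\vartheta=b/\rho$, and
\[
\dot\rho=a-\rho+\rho\tau'(\rho)b,\qquad\dot a=\Omega b-\rho,\qquad\dot b=-\Omega a,\qquad\text{where }\Omega=b/\rho+\tau'(\rho)\dot\rho .
\]
The point $(\rho,a,b)=(1,0,1)$ is an equilibrium, with Jacobian
\[
\begin{pmatrix}-2&1&1\\-4&1&3\\0&-1&0\end{pmatrix}.
\]
Its characteristic polynomial is $z^3+z^2+5z+2$. By the Routh--Hurwitz criterion, all roots have negative real part. Hence there are a positive definite quadratic form $E$ in $(\rho-1,a,b-1)$ and constants $c,e_0>0$ such that $\dot E\le-cE$ on $\Ncal=\{E\le e_0\}$. Take $e_0$ small enough that $|y|,|\xi|\in[\frac12,2]$ on $\Ncal$. Then $\Ncal$ is compact, and $E$ is a smooth function of $(y,\xi)$ near it.

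For $\delta\le\frac12$, the gradients of $\psi_\delta$ and $\psi_0$ differ by at most $2C_0\delta$ on $\Ncal$. In particular, they are uniformly bounded there. For small $\alpha$ and $e$, Taylor's formula shows that the step in (c) satisfies
\[
E^+\le(1-c\alpha)E+C\alpha(\alpha+\delta+\|e\|).
\]
The right side is at most $e_0$ when $\varepsilon_0$ is small enough.
\end{proof}

\subsection{Proof of Lemma \ref{lem:env}}
\begin{proof}
We show that the value functions of the envelope are the envelopes of the value functions. By Lemma \ref{lem:curv} and the choice of $\gamma_i$, the function $s_{j+1}\tilde f_j+\frac14\|\cdot\|^2$ is convex. Also, $\tilde f_j$ is $\frac12$-smooth in the blocks $i\ge j+2$ when block $j+1$ is fixed. Therefore
\[
\Lcal_j(z_{>j})=\tilde f_j(z_{>j})+\tfrac12\sum_{i>j}s_i\|z_i-w_i\|^2
\]
is $\frac12$-strongly convex jointly in its minimizing blocks, and $\frac12$-strongly concave jointly in its maximizing blocks. Let $g_j(w_{>j})$ be its saddle value. Then $g_0=g$ and $g_k=f_k$.

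The saddle point solves $z+J\nabla\tilde f_j(z)=w$, restricted to the blocks $i>j$. The left side is $\frac12$-strongly monotone, so the differences between two solutions satisfy $\langle\Delta w,\Delta z\rangle\ge\frac12\|\Delta z\|^2$. This implies $\|\Delta z\|\le2\|\Delta w\|$ and $\|\Delta w-\Delta z\|\le\|\Delta w\|$. By stationarity, $\nabla g_j(w)=J(w-z)=\nabla\tilde f_j(z)$. Hence $g_j$ is $1$-smooth.

Let $U_j=s_j(g_{j-1}-g_j)$. By negating $f$ and all signs if necessary, assume that $s_j=1$. Write $y=z_j$ and $v=z_{>j}$, and split $v$ into its minimizing blocks $v'$ and maximizing blocks $v''$. Since
\[
\Lcal_{j-1}(y,v)=\Lcal_j(v)+\tilde V_j(y,v)+\tfrac12\|y-w_j\|^2\ge\Lcal_j(v),
\]
we have $U_j\ge0$. Now let $(y,v)$ be the saddle point of $\Lcal_{j-1}$. There,
\[
\nabla_jU_j(w)=w_j-y=\nabla_y\tilde V_j,\qquad\nabla_{v'}\Lcal_j=-\nabla_{v'}\tilde V_j .
\]
Assumption \ref{as:pl} gives $\tilde V_j\le\Lambda_{j-2}\|\nabla_y\tilde V_j\|^2$. The blocks of $v'$ have index at least $j+2$, so $\tilde V_j$ is $1$-smooth in $v'$. Strong convexity and \eqref{self} then give
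\[
g_j\ge\min\Lcal_j(\cdot,v'')\ge\Lcal_j(v)-\|\nabla_{v'}\tilde V_j\|^2\ge\Lcal_j(v)-2\tilde V_j .
\]
We conclude that
\[
0\le U_j\le3\tilde V_j+\tfrac12\|\nabla_jU_j\|^2\le4\Lambda_{j-2}\|\nabla_jU_j\|^2 .
\]
By this inequality, gradient descent in $w_j$ decreases $U_j$ geometrically and has summable steps. It thus converges to a zero of $U_j$. So $g_j$ is the $j$th value function of $g$, and $g$ is balanced with the stated constants.

Now let $f\in\Scal_k(\kappa)$, still with $s_j=1$, and put $a=\Lambda_{j-2}$ and $b=\Lambda_{j-1}$. We claim that
\begin{align}
f_{j-1}-\tfrac14\|x_j\|^2+\tfrac12\Lambda_j\|x_{>j}\|^2\quad\text{is convex}.\label{joint}
\end{align}
By mollification we may assume that $f_{j-1}$ is $C^2$. The quadratic form $B$ of $\nabla^2f_{j-1}+aI$ is positive semidefinite. For a direction $h$ in block $j$ and a direction $h'$ in the outer blocks, the Cauchy--Schwarz inequality for $B$ gives
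\[
B(h+h')\ge\big(1-\tfrac1{4a}\big)B(h)-4aB(h')\ge\big(a+\tfrac12\big)\|h\|^2-8ab\|h'\|^2 .
\]
Since $8ab+a\le\Lambda_j$, this proves \eqref{joint}.

After rescaling, \eqref{joint} shows that $\tilde f_{j-1}-\nu_j\|y\|^2+\frac12\|v'\|^2$ is convex in $(y,v')$. The form $\nu_j\|y\|^2+\frac12\|y-w_j\|^2-\frac{\nu_j}2\|w_j\|^2$ is also convex, since $\nu_j\le\frac12$. Thus $\Lcal_{j-1}-\frac{\nu_j}2\|w_j\|^2$ is jointly convex in $(y,v',w_j)$. Maximizing over $v''$ and then minimizing over $(y,v')$ preserves convexity in $w_j$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}
\begin{proof}
Let $T_1=1$ and $T_{j+1}=n_jT_j/2$, so that $\Pi=n_kT_k$. Put
\[
q=1-1/n_k,\qquad i_0=\lceil t/T_k\rceil,\qquad m=i_0+n_k .
\]
Then $q^m\ge4^{-t/\Pi-2}$. In both cases, level $k$ is a chain of $m$ coordinates, and the $i$th has label greater than $(i-1)T_k$. Under the hypothesis of (c), the coordinates with $i>i_0$ therefore vanish.

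\medskip\noindent\textbf{The case $p=2$.} Write $u_k=(\xi_1,\dots,\xi_m)$, and let
\[
U_k=\frac{(\xi_1-1)^2}{2n_k}+\frac12\sum_{i=2}^m(\xi_i-q\xi_{i-1})^2 .
\]
Suppose that level $j+1$ has been built. Two consecutive coordinates $a,b$ of one of its chains have a cross term $-\gamma ab$ in $U_{j+1}$, where $\gamma\in\{q,1\}$. For each such pair, create a chain $y_1,\dots,y_n$ at level $j$, with $n=n_j$. Put $r=\sqrt{3n-1}$, and add to $U_j$ the term
\begin{align}
\frac{(y_1-ra)^2}{2n}+\frac12\sum_{i<n}(y_{i+1}-y_i)^2+\frac{(y_n+\gamma rb)^2}{2n}-\frac12(a+\gamma b)^2.\label{link}
\end{align}
By Cauchy--Schwarz, the minimum over $y$ of the first three terms is $r^2(a+\gamma b)^2/(2(3n-1))$. So \eqref{link} has minimum zero.

Cauchy--Schwarz also gives $\|y\|^2\le2n^2\big(y_1^2/n+\sum_i(y_{i+1}-y_i)^2\big)$. For the top chain, solving the recursion $\xi_i=q\xi_{i-1}+\Delta_i$ gives $\|\xi\|\le\sqrt{n_k}\,|\xi_1|+n_k\|\Delta\|$. Hence each $U_j$ is $1/(2n_j^2)$-strongly convex in $u_j$. Every coordinate occurs in at most six squared terms, each with Hessian norm at most $3$. This proves (a).

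The last term of \eqref{link} contains $-\gamma ab$. Since $s_j=-s_{j+1}$, the direct coupling of $a$ and $b$ cancels in $h_0$. The coupling graph of $h_0$ is therefore a path starting at $\xi_1$, and $\xi_1$ carries the only linear term. Label the coordinates by their positions on this path. Then (b) holds, and consecutive top coordinates are at distance at least $\prod_{j<k}(n_j-1)\ge T_k$.

Finally, $\sum_jU_j(0)=1/(2n_k)$, and $U_k$ is minimized at $\xi_i=q^{i-1}$. If $\xi_i=0$ for $i>i_0$, strong convexity gives $U_k\ge q^{2m}/(4n_k)$. This proves (c).

\medskip\noindent\textbf{The case $p=1$.} The coordinates are the nodes of a forest. The $i$th node of level $k$ has weight $\omega=q^{i-1}$. Each node $v$ of level $j+1$ has a chain of $n_j$ children at level $j$, each of weight $\omega_v/n_j$. The last $n_j/2$ children are called \emph{late}. For a node $w$, write $\xi_w=u_w/\sqrt{\omega_w}$.

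Each node has a \emph{scale} $\sigma_w$ and a \emph{trigger} $\pi_w$. Top nodes have scale $1$, and the children of $v$ have scale $\pi_v$. The first node of a chain has trigger $\pi_w=\sigma_w$. Any other node has trigger $\xi_{w'}$, where $w'$ is its predecessor in the chain. Thus every scale and every trigger is either the constant $1$ or one of the variables $\xi$.

Fix a smooth nondecreasing $\theta$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\varphi(z)=(1-z)_+^2$ for $z\ge-1$, and $\varphi(z)=6-2(z+2)_+^2$ for $z\le-1$. Then $\varphi$ is nonincreasing, takes values in $[0,6]$, and has a Lipschitz derivative with compact support. For $\sigma_w>0$ define
\[
A_w=6\sigma_w^2\big(1-\theta(\pi_w/\sigma_w)\big),\qquad B_w=\sigma_w^2\,\theta(\pi_w/\sigma_w)\,\varphi(\xi_w/\sigma_w).
\]
Set both to zero for $\sigma_w\le0$. If $w$ is a late child of $v$ and $B_v\ne0$, let $D_w=2B_v(1-\theta(\xi_w/\pi_v))$. Otherwise let $D_w=0$. Note that $B_v\neq0$ implies $\pi_v>\sigma_v/4>0$, so $D_w\le192\sigma_w^2$. Define
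\[
U_j=\sum_{w\text{ at level }j}\omega_w\big[A_w+B_w+D_w+(\xi_w)_-^2\big].
\]

\emph{Smoothness.} Regard $A_w$, $B_w$ and $D_w$ as fixed functions of at most four independent arguments. Each is $\sigma^2$ times a product of bounded factors, where $\sigma=\sigma_w$ for $A_w,B_w$ and $\sigma=\sigma_v$ for $D_w$. These factors have first derivatives $O(1/\sigma)$ and almost everywhere second derivatives $O(1/\sigma^2)$. This uses the compact support of $\theta'$ and $\varphi'$, and the bound $\pi_v\ge\sigma_v/4$ on the support of $D_w$. So on $\sigma>0$, each term is $O(\sigma^2)$, has gradient $O(\sigma)$, and has bounded second derivatives. Its extension by zero is therefore $C$-smooth.

We next bound the total weight of the nodes whose terms involve a given $\xi_v$. The node $v$ and its children have total weight at most $2\omega_v$. The nodes with trigger $\xi_v$ are the successor of $v$, its first child, the first child of that child, and so on. Their total weight is at most $2\omega_v$. The only other nodes involved are the children and grandchildren of these nodes. The total is at most $8\omega_v$. The first-order Taylor remainder of any signed sum of the terms is thus at most $C\sum_v\omega_v(\Delta\xi_v)^2=C\|\Delta u\|^2$ in absolute value. So all $U_j$ and $h_j$ are $C$-smooth.

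\emph{The P\L\ inequality.} When the outer blocks are fixed, the chains of level $j$ are independent. Consider one of them, with scale $\sigma$, and call its contribution $U$. If $\sigma\le0$, then $U=\sum_w(u_w)_-^2$, and the claims are clear.

Let $\sigma>0$. Then $U=0$ when all $\xi_w=\sigma$. The terms $A_w+B_w$, $D_w$ and $(\xi_w)_-^2$ are nonincreasing in every coordinate of the chain, because $\varphi\le6$. Their derivatives cannot cancel, so
\begin{align}
|\partial U/\partial u_w|^2\ge\omega_w\big(2(\xi_w)_-+\sigma\,\theta(\pi_w/\sigma)\,|\varphi'(\xi_w/\sigma)|\big)^2.\label{partial}
\end{align}
In particular, the terms $(\xi_w)_-^2$ contribute at most $\frac14\|\nabla_jU\|^2$ to $U$.

Let $w^*$ be the first node with $\xi_w<\sigma/2$, if there is one. Every earlier node, or every node if there is none, has $A_w=D_w=0$ and $B_w=(\sigma-\xi_w)_+^2$. By \eqref{partial}, these nodes contribute at most $\frac14\|\nabla_jU\|^2$. At $w^*$ the gate $\theta$ equals $1$, so \eqref{partial} gives $\|\nabla_jU\|^2\ge\omega_{w^*}\sigma^2$. The nodes from $w^*$ onward have total weight at most $n_j\omega_{w^*}$, and each has $A_w+B_w+D_w\le198\sigma^2$. Hence $U\le200n_j\|\nabla_jU\|^2$, which completes (a).

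\emph{The labels.} The terms $D_w$ have the opposite sign to the term $B_v$ of their parent. Writing $s_w$ for the sign of the level of $w$, we get
\begin{align}
h_0=\sum_ws_w\omega_w\big[A_w+B_w\Theta_w+(\xi_w)_-^2\big].\label{masked}
\end{align}
Here $\Theta_w=1$ at level $1$. At other levels, $\Theta_w$ is the average of $\theta(\xi_c/\pi_w)$ over the late children $c$ of $w$. The product $B_w\Theta_w$ is read as zero when $B_w=0$.

The \emph{start} of the $i$th node of a level-$j$ chain is $(i-1)T_j$, plus the start of its parent if it has one. Its label is its start plus $T_j$. By induction, if a node has positive start, its trigger is a coordinate whose label equals that start. Also, each late child has a larger label than its parent.

Suppose that $u$ vanishes on labels greater than $l$, and let $w$ have label greater than $l+1$. A coordinate that equals zero receives no derivative in \eqref{masked} through its role as a scale, as a trigger, as an argument $\xi_c$ of some $\Theta$, or in $(\cdot)_-^2$. It remains to consider the factor $\varphi(\xi_w/\sigma_w)$ in $B_w\Theta_w$. If $w$ is at level $1$, its start exceeds $l$, so $\pi_w=0$. Otherwise its late children all vanish, so $\Theta_w=0$. In either case $\varphi$ is multiplied by zero. This proves (b).

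\emph{The gap.} At the origin, only the first chain of each level has nonzero scale. Hence $\sum_jU_j(0)\le6n_k+396$, and $U_k(0)>0$. A top node with $\xi_w=0$ has $A_w+B_w\ge1$. If the top coordinates with $i>i_0$ vanish, then $U_k\ge n_kq^m$. This proves (c).
\end{proof}

\section{Concluding Remarks}
We have determined the exponent of the condition number for nested min-max problems of every depth, both for GDA and for the best deterministic first-order method. Smoothing removes part of the cost of time-scale separation, and the rest is unavoidable. Under nested P\L\ conditions, the GDA exponent divided by the optimal exponent tends to the golden ratio as $k$ grows.

Our oracle lower bounds concern deterministic methods in high dimension, and Theorem \ref{thm:gda} concerns constant step sizes. We leave open the extension to randomized methods and stochastic gradients, the sharp ratios for GDA on the smaller class $\Scal_k(\kappa)$, and the removal of the factor $(\log\kappa)^k$ in Theorem \ref{thm:sc}.

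\end{document}
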